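# Online Kernel CUSUM When the MMD Is Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online kernel CUSUM monitors the marginal distribution of a data stream, yet it has been reported to detect a change that leaves this distribution unchanged. We determine how quickly such changes can be detected. For any bounded kernel and a general class of reversible Markov streams, we show that the Expected Detection Delay (EDD) is a power of the Average Run Length (ARL), and we identify the power. For Gaussian autoregressions we then find the smallest power attainable by any moving-window procedure that ignores the order of the observations within each block. If the autocorrelation rises from $a$ to $a'$, it is $(1+a)(1-a')/\{(1-a)(1+a')\}$, and the kernel CUSUM with a wide Gaussian kernel attains it without knowing $a'$. If the autocorrelation falls, every fixed bounded kernel has a delay longer than its ARL. The optimal power in one dimension is then $(1-a)/(1-a')$, and the moving-range chart attains it. The lower bound rests on a sharp comparison of two autoregressions on permutation-invariant events, and on a monotonicity property of Donsker–Varadhan rate functions that refines Gaussian hypercontractivity.

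## 1. Introduction

An online change-point procedure should react quickly to a change and rarely raise a false alarm. In the classical theory, an ARL of $\gamma$ is compatible with an EDD of order $\log\gamma$ (Lorden, 1971; Lai, 1998).

Kernel methods aim for the same behaviour without a parametric model. The online kernel CUSUM of Wei and Xie (2022) compares the last $B$ observations with reference data through the Maximum Mean Discrepancy (MMD) and maximizes over $B$. Its delay is approximated by a multiple of $\log\gamma$ divided by the squared MMD between the pre- and post-change distributions.

One of their experiments lies outside this theory. In an appendix on temporal dependence, Wei and Xie change the coefficient of a Gaussian AR(1) process from $0.3$ to $0.7$. The innovations are scaled so that the marginal distribution is $\mathcal N(0,1)$ both before and after the change. The MMD is therefore zero for every kernel. Nevertheless, at an ARL of 5000 they report delays as small as 129. How fast is such a change detected, and could another kernel, or another function of the empirical distribution, do better?

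In this paper we answer both questions; see Table 1. The change makes large fluctuations of the empirical distribution less rare, and this produces a delay $\gamma^{\alpha+o(1)}$. Theorem 1 gives $\alpha$ for each fixed kernel. Our main result, Theorem 2, gives the optimal $\alpha$ for Gaussian autoregressions. Its lower bound covers arbitrary permutation-invariant block statistics, which may depend on $\gamma$ and on both the pre- and post-change laws.

**Table 1.** Delay exponent $\alpha$ when the autocorrelation changes from $a$ to $a'$.

| Procedure | $a'>a$, any dimension | $a'<a$, dimension one |
|---|---|---|
| Kernel CUSUM, any fixed bounded kernel | less than 1 | greater than 1 |
| Best order-blind procedure | $\frac{(1+a)(1-a')}{(1-a)(1+a')}$ | $\frac{1-a}{1-a'}$ |
| Attained by | wide Gaussian kernel | moving-range chart |

### 1.1. Literature

*Kernel change-point detection.* The online kernel CUSUM extends the Scan $B$-procedure of Li et al. (2019). Flynn and Yoo (2019) analyse a linear-time variant, and Kalinke and Gavioli-Akilagun (2025) obtain delays that are minimax optimal up to logarithmic factors. Boniece et al. (2026) treat dependent streams. Chen et al. (2022) detect changes of a Markov kernel by embedding consecutive pairs, which makes the MMD positive. To our knowledge, all delay guarantees in this literature require the embedded distribution to change. It is well known that autocorrelation affects the run lengths of linear control charts (e.g. Schmid and Schöne, 1997).

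*Entropy inequalities.* The constant in Theorem 1 is of the type studied by Bobkov and Götze (1999) and Guillin et al. (2009). The proof of Lemma 2 uses the conserved energy of a Schrödinger bridge (Conforti, 2019). Conforti and Tamanini (2021) identified this energy with the time derivative of the entropic cost and bounded it in terms of the cost. We prove a bound of that kind, for equal marginals, that is exact at every time for Gaussian shifts.

*Unordered samples.* Han and Niles-Weed (2024) use permanents to study shuffled independent observations. A shuffled Markov path leads to sums over Hamiltonian paths. We compare these with permanents by adapting the scaling and cycle-counting approach of Barvinok (2015).

## 2. Methodology

### 2.1. Preliminaries

Let $P$ and $Q$ be Markov transition operators with the same invariant distribution $p$. The stream starts from $Y_1\sim p$. It moves according to $P$ up to time $\kappa$ and according to $Q$ afterwards, so every $Y_t$ has distribution $p$. We write $\mathbb P_\kappa$ and $\mathbb E_\kappa$ for probability and expectation. The ARL of a stopping time $T$ is $\mathbb E_\infty[T]$ and its EDD is $\mathbb E_0[T]$.

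The *Gaussian model* has $p=\mathcal N(0,I_d)$, $P=P_a$ and $Q=P_{a'}$, with distinct $a,a'\in[0,1)$. Here $P_a$ is the transition operator of
$$Y_t=aY_{t-1}+\sqrt{1-a^2}\,\xi_t,\qquad \xi_t\overset{i.i.d.}{\sim}\mathcal N(0,I_d).$$
We write $G_a$ for the law of a stationary stretch of this process, with the length clear from the context, and put
$$v(a)=\frac{1+a}{1-a}.$$

### 2.2. Online kernel CUSUM

Fix a kernel $k$, a window length $w$ and $N$ reference blocks of length $w$. Let $X^{(n)}_1,\dots,X^{(n)}_B$ be the last $B$ entries of block $n$, and let $y_i=Y_{t-B+i}$. Define
$$h(x_1,x_2,y_1,y_2)=k(x_1,x_2)+k(y_1,y_2)-k(x_1,y_2)-k(x_2,y_1),$$
$$Z_B(t)=\frac{\rho}{N\sqrt{B(B-1)}}\sum_{n=1}^N\sum_{i\ne j}h(X^{(n)}_i,X^{(n)}_j,y_i,y_j).$$
The normalizing constant $\rho>0$ only rescales the threshold. The procedure of Wei and Xie stops at
$$T_w=\inf\Big\{t\ge2:\max_{2\le B\le w\wedge t}Z_B(t)\ge b\Big\}.$$

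We keep $N$ fixed. The reference blocks are independent of the stream, and each is either i.i.d. from $p$ or a stationary stretch of the $P$-chain. The ARL and EDD are conditional on the reference data. Asymptotic statements about $T_w$ hold on a set of reference samples whose probability tends to one.

## 3. Order-Blind Detection Procedures

A *scan procedure* with window length $w$ is specified by measurable sets $A_1,\dots,A_w$. It stops at
$$T=\inf\{t:(Y_{t-B+1},\dots,Y_t)\in A_B\text{ for some }B\le w\wedge t\}.$$
We call it *order-blind* if each $A_B$ is invariant under permutations of its $B$ arguments. The sets may depend on $\gamma$, $P$, $Q$ and the reference data. Examples include moving averages, moving ranges, and window-limited likelihood ratios for i.i.d. models. They also include any distance between a block's empirical distribution and a reference.

The statistic $Z_B(t)$ depends on the order only through the omitted terms $k(X_i^{(n)},y_i)$. Averaging it over the orderings of $(y_1,\dots,y_B)$ gives the usual complete unbiased MMD estimator, up to normalization, and hence an order-blind procedure. Theorem 1, Proposition 1 and Theorem 2(ii) hold for both versions of $T_w$.

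For any scan procedure, $\mathbb E_\kappa[(T-\kappa)^+]\le\mathbb E_0[T]$, because $Y_{\kappa+1},Y_{\kappa+2},\dots$ is a stationary $Q$-chain. Lower bounds on $\mathbb E_0[T]$ also apply to Lorden's worst-case delay.

## 4. Theoretical Properties

### 4.1. Assumptions

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. Let $\phi(x)=k(x,\cdot)-\int k(y,\cdot)\,dp(y)$ be the centred feature map.

**(A1)** The kernel is measurable and positive semi-definite, $k(x,x)\le K$, the space $\mathcal H$ is separable, and $\phi$ is not $p$-almost surely zero.

**(A2)** Each of $P$ and $Q$ has a symmetric, strictly positive transition density with respect to $p$ that belongs to $L^2(p\otimes p)$. Some power of each is a contraction from $L^2(p)$ to $L^4(p)$.

Assumption (A2) holds for i.i.d. data, for finite reversible chains with positive transition probabilities, and for the Gaussian model (Nelson, 1973). It implies that each operator has norm less than one on mean-zero functions.

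### 4.2. Average Run Length and Expected Detection Delay

The first step reduces run lengths to probabilities for a single block.

**Lemma 1 (Run length of a scan procedure).** *Suppose the stream is a stationary Markov chain whose transition operator has norm $\lambda<1$ on the mean-zero functions in $L^2(p)$. Let $\pi=\max_{B\le w}\mathbb P\{(Y_1,\dots,Y_B)\in A_B\}$. Then*
$$\frac1{2w\pi}\le\mathbb E[T]\le\frac{2w}{(1-\lambda^2)\pi}.$$

For $f\in\mathcal H$ put $\bar f=f-\int f\,dp$, and define
$$\Lambda_P(f)=\log\big\|e^{\bar f/2}Pe^{\bar f/2}\big\|_{L^2(p)\to L^2(p)},\qquad V(P)=\sup_{f\ne0}\frac{2\Lambda_P(f)}{\|f\|^2}.$$

**Theorem 1 (Fixed kernel).** *Under (A1) and (A2), $V(P)$ and $V(Q)$ are positive and finite. If $b\to\infty$, $w/b\to\infty$ and $\log w=o(b)$, then*
$$\log\mathbb E_\infty[T_w]=\frac{b\,(1+o(1))}{2\rho V(P)},\qquad \log\mathbb E_0[T_w]=\frac{b\,(1+o(1))}{2\rho V(Q)}.$$
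*Thus, if the ARL is $\gamma$, the EDD is $\gamma^{\alpha_k+o(1)}$, where $\alpha_k=V(P)/V(Q)$.*

Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B.

**Remark 1 (Independent data).** For an i.i.d. pre-change stream, $\Lambda_P(f)=\log\int e^{\bar f}dp$. In the proof of their Theorem 1, Wei and Xie conjecture that the ARL is $O(e^{cb})$ for some $c$. The first formula confirms this for the windows above and gives the exact rate.

**Proposition 1 (Direction of the change).** *In the Gaussian model, every kernel satisfying (A1) has $\alpha_k<1$ if $a'>a$ and $\alpha_k>1$ if $a'<a$. For $k(x,y)=\exp(-|x-y|^2/r^2)$ and $a'>a$,*
$$\frac{v(a)}{v(a')}\le\alpha_k\le\frac{v(a)}{v(a')}\Big(1+\frac4{r^2}\Big)^{1+d/2}.$$

The proof is in Appendix G.

### 4.3. Optimal Delay

From now on we work in the Gaussian model, and **when $a'<a$ we assume $d=1$**. Define
$$\alpha^\star=\begin{cases}v(a)/v(a'),&a'>a,\\ (1-a)/(1-a'),&a'<a.\end{cases}$$

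**Theorem 2 (Optimal delay exponent).** *Let $\gamma\to\infty$.*

*(i) Every family of order-blind procedures with $\mathbb E_\infty[T]\ge\gamma$ and $\log w=o\big((\log\gamma)^{1/(2d+1)}\big)$ satisfies*
$$\mathbb E_0[T]\ge\gamma^{\alpha^\star-o(1)}.$$

*(ii) Consider $T_w$ with the Gaussian kernel, any bandwidth $r=r_\gamma\to\infty$, and any window with $w\ge\log\gamma$ and $\log w=o(\log\gamma)$. There is a threshold, not depending on $a'$, such that $\mathbb E_\infty[T_w]\ge\gamma$ and $\mathbb E_0[T_w]\le\gamma^{\alpha^\star+o(1)}$ for every $a'>a$.*

*(iii) For $d=1$, the moving-range chart $T=\inf\{t\ge2:|Y_t-Y_{t-1}|\ge b\}$ has a threshold such that $\mathbb E_\infty[T]\ge\gamma$ and $\mathbb E_0[T]\le\gamma^{\alpha^\star+o(1)}$ for every $a'<a$.*

The proof is in Appendix F. The window condition in (i) allows every power of $\log\gamma$, including the logarithmic window recommended by Wei and Xie.

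Part (i) follows from an inequality for unordered samples.

**Theorem 3 (Permutation-invariant events).** *Let $n\to\infty$ and $\log w=o(n^{1/(2d+1)})$. Uniformly over $B\le w$ and permutation-invariant Borel sets $A\subset(\mathbb R^d)^B$,*
$$G_{a'}(A)\le e^{o(n)}\,G_a(A)^{\alpha^\star}+e^{-n}.$$

Thus a test of level $e^{-n}$ based on the unordered sample has power at most $e^{-\alpha^\star n+o(n)}$, even when the sample size is an arbitrarily high power of $n$. Theorem 3 is proved in Appendices D and E.

The constant $v(a)/v(a')$ comes from the rate function of Donsker and Varadhan (1975),
$$I_a(\nu)=\min\big\{\mathrm{KL}(\mu\,\|\,\nu\otimes P_a):\ \mu\text{ has both marginals equal to }\nu\big\},$$
where $(\nu\otimes P_a)(dx,dy)=\nu(dx)P_a(x,dy)$.

**Lemma 2 (Comparison of rate functions).** *Let $\nu$ have a bounded, compactly supported density. On $[0,1)$, the function $a\mapsto I_a(\nu)$ is nonincreasing and $a\mapsto v(a)I_a(\nu)$ is nondecreasing.*

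The proof is in Appendix C. Comparison with $a=0$ gives $\mathrm{KL}(\nu\|p)\le v(a)I_a(\nu)$, which is the equal-marginal case of the entropy form of Nelson's inequality. Lemma 2 also compares two positive correlations. This is what a dependent pre-change stream requires.

**Remark 2 (Other marginals).** If one observes $g(Y_t)$ for a measurable map $g$, an order-blind procedure for these data is order-blind for $(Y_t)$. The lower bound therefore holds for every scalar Gaussian-copula autoregression. It is attained when $g$ is known and invertible.

## 5. Example

For the change from $a=0.3$ to $a'=0.7$ considered by Wei and Xie,
$$\alpha^\star=\frac{13/7}{17/3}=\frac{39}{119}\approx0.328.$$
Every kernel satisfying (A1) detects this change in a vanishing fraction of the ARL. No order-blind procedure covered by Theorem 2 improves on $\gamma^{39/119+o(1)}$, and wide Gaussian kernels approach this exponent.

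For the reverse change, from $0.7$ to $0.3$, the exponent of the same kernels approaches $119/39\approx3.05$. The moving-range chart has the optimal exponent $3/7$.

These statements ignore factors $\gamma^{o(1)}$, so they are not numerical predictions at an ARL of 5000.

## 6. Conclusion and Discussions

A zero MMD does not prevent the online kernel CUSUM from detecting a change, but it makes the delay a power of the ARL. For an increase in Gaussian autocorrelation, a wide kernel gives the best power available to order-blind procedures. A logarithmic delay requires a statistic that uses the order, such as one computed from consecutive pairs.

We have not determined the optimal exponent for decreases in dimension $d\ge2$, for negative coefficients, or for windows longer than those in Theorem 2(i).

# Appendix

## A. Proof of Lemma 1

A union bound gives $\mathbb P(T\le t)\le tw\pi$. Hence $\mathbb E[T]\ge\sum_{t\ge0}(1-tw\pi)^+\ge1/(2w\pi)$.

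For the upper bound, take $B$ attaining $\pi$. Consecutive disjoint blocks of length $B$ form a stationary Markov chain. Its transition operator $R$ has norm at most $\lambda$ on mean-zero functions, since adjacent blocks are linked by one transition of the original chain.

If $f$ vanishes on $A_B$, then $(\mathbb Ef)^2\le(1-\pi)\|f\|_2^2$. Therefore
$$\|Rf\|_2^2\le\lambda^2\|f\|_2^2+(1-\lambda^2)(\mathbb Ef)^2\le\{1-(1-\lambda^2)\pi\}\|f\|_2^2.$$
It follows that
$$\mathbb P(T>jB)\le\mathbb E[(R\mathbf 1_{A_B^c})^j1]\le\{1-(1-\lambda^2)\pi\}^{j/2}.$$
Sum over $j\ge0$ and use $1-\sqrt{1-x}\ge x/2$. ∎

## B. Proof of Theorem 1

It suffices to treat a stationary $P$-chain, since the argument for $Q$ is identical. Write $\Lambda=\Lambda_P$, $V=V(P)$ and
$$S_B=\sum_{i\le B}\phi(Y_i),\qquad R_B^{(n)}=\sum_{i\le B}\phi(X_i^{(n)}),\qquad \eta=\max_{n\le N,\,B\le w}\frac{\|R_B^{(n)}\|}{\sqrt B}.$$

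Let $\Delta_B^{(n)}=\sum_i\|\phi(Y_i)-\phi(X_i^{(n)})\|^2$, averaged over orderings in the order-blind version. The sum of $h$ over $i\ne j$ equals $\|S_B-R_B^{(n)}\|^2-\Delta_B^{(n)}$. By the Cauchy–Schwarz inequality, $\Delta_B^{(n)}\ge\|S_B-R_B^{(n)}\|^2/B$. Thus both versions satisfy
$$\frac1N\sum_n\frac{\|S_B-R_B^{(n)}\|^2-\sqrt2\,\Delta_B^{(n)}}B\le\frac{Z_B(B)}\rho\le\frac1N\sum_n\frac{\|S_B-R_B^{(n)}\|^2}B.\tag{1}$$

The operator $e^{\bar f/2}Pe^{\bar f/2}$ is compact and self-adjoint, with a strictly positive kernel. By Jentzsch's theorem its norm is a simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus. We have
$$\mathbb Ee^{\langle f,S_B\rangle}=\big\langle e^{\bar f/2},(e^{\bar f/2}Pe^{\bar f/2})^{B-1}e^{\bar f/2}\big\rangle_{L^2(p)}\le e^{2\sqrt K\|f\|+(B-1)\Lambda(f)},\tag{2}$$
and $B^{-1}\log\mathbb Ee^{\langle f,S_B\rangle}\to\Lambda(f)$.

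Simple isolated eigenvalues depend analytically on analytic perturbations (Kato, 1966). So $\Lambda$ is smooth along lines and, as $\|f\|\to0$,
$$\Lambda(f)=\tfrac12\sigma^2(f)+O(\|f\|^3),\qquad\sigma^2(f)=\langle\bar f,(1+P)(1-P)^{-1}\bar f\rangle_{L^2(p)}.\tag{3}$$
Together with $\Lambda(f)\le2\sqrt K\|f\|$ and (A1), this gives $0<V<\infty$.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $C$ such that, for all $B\ge1$ and $u\ge0$,*
$$\mathbb P(\|S_B\|\ge u\sqrt B)\le C\exp\{-(1-\varepsilon)^4u^2/(2V)\}.$$

*Proof. Step 1: finitely many directions.* For a unit vector $f$, apply (2) to $\theta f$ with $\theta=u/(V\sqrt B)$. The event below is empty unless $u\le2\sqrt{KB}$, so
$$\mathbb P(\langle f,S_B\rangle\ge u\sqrt B)\le e^{4K/V}e^{-u^2/(2V)}.$$
Let $\Pi$ be a finite-rank orthogonal projection. An $\varepsilon$-net of the unit sphere of its range gives the required bound for $\mathbb P(\|\Pi S_B\|\ge(1-\varepsilon)u\sqrt B)$.

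It remains to show that, for any $c>0$, we can choose $\Pi$ so that $\psi=\phi-\Pi\phi$ satisfies
$$\mathbb E\exp\Big\{\frac cm\Big\|\sum_{i\le m}\psi(Y_i)\Big\|^2\Big\}\le3\quad\text{for all }m.\tag{4}$$
Markov's inequality with $c=1/(2V\varepsilon^2)$ then finishes the proof.

*Step 2: proof of (4) for i.i.d. data.* By symmetrization we may insert independent random signs, at the cost of replacing $c$ by $4c$. Put $\Sigma=\sum_i\|\psi(Y_i)\|^2$. We use the identity $e^{\|x\|^2/2}=\mathbb Ee^{\langle\xi,x\rangle}$ for a standard Gaussian vector $\xi$, together with $\cosh s\le e^{s^2/2}$. On the event $\Sigma\le m/(16c)$, they bound the expectation over the signs by $(1-8c\Sigma/m)^{-1/2}\le\sqrt2$.

Off this event the integrand is at most $e^{16cKm}$. Put $\theta=16c(1+16cK)$, and use dominated convergence to choose $\Pi$ with $\int e^{\theta\|\psi\|^2}dp\le e$. Then $\mathbb P\{\Sigma>m/(16c)\}\le e^{-16cKm}$, and (4) follows.

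*Step 3: proof of (4) for the chain.* Let $P^\ell$ be a contraction from $L^2$ to $L^4$. For bounded $F\ge0$, the operator $FP^\ell$ has norm at most $\|F\|_4$ on $L^2$. Hence $\mathbb E\prod_{j\le m}F(Y_{j\ell})\le\|F\|_4^m$.

Apply this to $F=\exp\{\sqrt{2s}\langle\xi,\psi\rangle\}$, average over $\xi$, and use Jensen's inequality. For $S'=\sum_{j\le m}\psi(Y_{j\ell})$ we obtain
$$\mathbb Ee^{s\|S'\|^2}\le\big(\mathbb E_{\rm iid}\,e^{16s\|S'\|^2}\big)^{1/4}.$$
In infinite dimensions, do this for finite-dimensional projections of $\psi$ and use monotone convergence. Finally, split the sum in (4) into residue classes modulo $\ell$. By convexity, Step 2 with constant $16\ell^2c$ gives (4). ∎

*Proof of Theorem 1.* Lemma 3, applied to the reference blocks, gives $\eta^2=O_P(\log w)$. We may therefore assume $\eta=o(\sqrt b)$.

By (1), $Z_B(B)\ge b$ implies $\|S_B\|/\sqrt B\ge\sqrt{b/\rho}-\eta$. Lemmas 3 and 1 give
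$$\liminf b^{-1}\log\mathbb E[T_w]\ge1/(2\rho V).$$

Conversely, fix $0<V'<V$. Choose a unit vector $g$ and $\theta>0$ with $\Lambda(\theta g)>V'\theta^2/2$. Put $x=\frac{d}{d\theta}\Lambda(\theta g)$, which is positive by convexity. Then
$$\theta x-\Lambda(\theta g)\le\theta x-V'\theta^2/2\le x^2/(2V').$$
For $\varepsilon\in(0,1/2)$, the Gärtner–Ellis theorem therefore gives
$$\mathbb P\{\langle g,S_B\rangle>(1-\varepsilon)xB\}\ge\exp\{-Bx^2/(2V')-o(B)\}.$$
Take $B=\lceil b/\{\rho(1-2\varepsilon)^2x^2\}\rceil$, which is eventually at most $w$. By (1) and $\Delta^{(n)}_B\le4KB$, this event implies $Z_B(B)\ge b$ for large $b$. Lemma 1 yields
$$\limsup b^{-1}\log\mathbb E[T_w]\le\{2\rho V'(1-2\varepsilon)^2\}^{-1}.$$
Let $\varepsilon\downarrow0$ and $V'\uparrow V$. ∎

## C. Proof of Lemma 2

With $\beta_a=a/(1-a^2)$, the transition density of $P_a$ with respect to $p$ is
$$M_a(x,y)=(1-a^2)^{-d/2}\exp\{\beta_a\,x\cdot y-a\beta_a(|x|^2+|y|^2)/2\}.$$
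For any compactly supported probability measure $\nu$, there is a continuous $u>0$ such that
$$u(x)\int M_a(x,y)u(y)\,d\nu(y)=1\quad\text{for all }x.\tag{5}$$
This is the symmetric Sinkhorn scaling; see, for example, Feydy et al. (2019). Put $F_a(\nu)=2\int\log u\,d\nu$. Then
$$F_a(\nu)=\min_\mu\Big\{\mathrm{KL}(\mu\|\nu\otimes\nu)-\int\log M_a\,d\mu\Big\}=\max_{\tilde u}\iint\Gamma_{\tilde u}\,d\nu\,d\nu.\tag{6}$$
Here $\mu$ ranges over couplings of $\nu$ with itself, $\tilde u$ ranges over positive continuous functions, and
$$\Gamma_{\tilde u}(x,y)=\log\tilde u(x)+\log\tilde u(y)+1-\tilde u(x)\tilde u(y)M_a(x,y).$$
Indeed, $s\log(s/t)\ge s-t$ shows that every value in the minimum is at least every value in the maximum. Equality holds for $\tilde u=u$ and $d\mu=u(x)u(y)M_a\,d\nu\,d\nu$. In particular,
$$I_a(\nu)=\mathrm{KL}(\nu\|p)+F_a(\nu).\tag{7}$$

Now let $\nu$ be as in the lemma. Write $H_t=P_{e^{-t}}$ for the Ornstein–Uhlenbeck semigroup, and $i(t)=I_{e^{-t}}(\nu)$. Fix $t>0$ and take $u$ from (5) with $a=e^{-t}$. Put $g=u\,d\nu/dp$ and $g_s=H_sg$. Then $g$ is bounded, $g_t=1/u$ and $d\nu=gg_t\,dp$. Define
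$$\mathcal E(s)=\int g_s\frac{|\nabla g_{t-s}|^2}{g_{t-s}}\,dp,\qquad0<s<t.$$

*Step 1: the integral of $\mathcal E$.* We use the standard identity (Bakry et al., 2014, Chapter 5)
$$H_t(g\log g)-g_t\log g_t=\int_0^tH_s\big(|\nabla g_{t-s}|^2/g_{t-s}\big)\,ds.$$
Integrating it against $g\,dp$ and using (7) gives
$$\int_0^t\mathcal E(s)\,ds=\int\log(g/g_t)\,d\nu=i(t).$$

*Step 2: growth.* The relation $\nabla H_s=e^{-s}H_s\nabla$ and the Cauchy–Schwarz inequality give $|\nabla H_sf|^2/H_sf\le e^{-2s}H_s(|\nabla f|^2/f)$. Taking $f=g_{t/2-s}$, we obtain
$$\mathcal E(t/2+s)\ge e^{2s}\mathcal E(t/2),\qquad 0<s<t/2.$$

*Step 3: conservation.* The Hermite expansion of $g$ shows that
$$\int\nabla g_s\cdot\nabla g_{t-s}\,dp=-\partial_t\langle g,H_tg\rangle_{L^2(p)}$$
for every $s\in(0,t)$, where $g$ is held fixed in the derivative. The common value is $\mathcal E(t/2)$. By the Cauchy–Schwarz inequality,
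$$\mathcal E(t/2)^2\le\mathcal E(t/2+s)\,\mathcal E(t/2-s).$$
Since $x+1/x$ increases for $x\ge1$, Step 2 now yields
$$\mathcal E(t/2+s)+\mathcal E(t/2-s)\ge2\cosh(2s)\,\mathcal E(t/2).$$
Integrating over $0<s<t/2$ gives $i(t)\ge\sinh(t)\,\mathcal E(t/2)$.

*Step 4: the derivative.* By (6) and compact support, $i$ is locally Lipschitz. Freezing the coupling that is optimal at time $t$ gives a smooth upper bound on $i$ that touches it at $t$. So, wherever $i$ is differentiable,
$$i'(t)=-\iint g(x)g(y)\,\partial_tM_{e^{-t}}(x,y)\,dp(x)\,dp(y)=\mathcal E(t/2).$$
Hence $0\le i'(t)\le i(t)/\sinh t$ almost everywhere. Thus $i(t)$ is nondecreasing and $\coth(t/2)\,i(t)$ is nonincreasing. Since $\coth(t/2)=v(e^{-t})$, the lemma follows for $a>0$. The case $a=0$ follows by continuity in (6). ∎

## D. Permutation-Invariant Events in a Cube

Let $\Omega_L=[-L,L]^d$, with $L\ge2$ and $\log B\le L^2$. In this appendix and the next, $\alpha=\alpha^\star$, and $C$ denotes constants depending only on $a$, $a'$ and $d$.

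**Lemma 4.** *Every permutation-invariant Borel set $A\subset\Omega_L^B$ satisfies $G_{a'}(A)\le\exp(CL^{4d+2})\,G_a(A)^\alpha$.*

Put $\delta=1/\{d(1+\beta_a+\beta_{a'})\}$. Partition $\Omega_L$ into at most $CL^{2d}$ cubic *cells* of side at most $\delta/L$. We have $|\log M_a|\le CL^2$ on $\Omega_L^2$. If $x,x'$ share a cell and $y,y'\in\Omega_L$, then
$$\frac{M_a(x,y)M_a(x',y')}{M_a(x,y')M_a(x',y)}=e^{\beta_a(x-x')\cdot(y-y')}\in[e^{-2},e^2].\tag{8}$$

For $y\in\Omega_L^B$, let $\nu_y$ be its empirical measure and put
$$\bar M_a(y)=\frac1{B!}\sum_\sigma\prod_{i<B}M_a(y_{\sigma(i)},y_{\sigma(i+1)}),$$
where $\sigma$ ranges over permutations. For permutation-invariant $A$ we have $G_a(A)=\int_A\bar M_a\,dp^{\otimes B}$. The next two lemmas also hold with $a'$ in place of $a$.

**Lemma 5.** *For every $y\in\Omega_L^B$, $|\log\bar M_a(y)+BF_a(\nu_y)|\le CL^{2d+4}$.*

*Proof.* Let $M$ be the matrix with entries $M_a(y_i,y_j)$. Let $N_J$ be the number of indices $i$ with $y_i$ in the cell $J$; we call these the indices in $J$.

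*Step 1: the permanent.* Take $u$ from (5) for $\nu_y$. The matrix $W_{ij}=u(y_i)u(y_j)M_{ij}/B$ is doubly stochastic, and
$$\operatorname{per}W=B^{-B}e^{BF_a(\nu_y)}\operatorname{per}M.$$
Every doubly stochastic $B\times B$ matrix has permanent at least $B!/B^B$ (Egorychev, 1981; Falikman, 1981).

For $i,i'$ in the same cell $J$, (8) gives $W_{ij}W_{i'j'}\le e^2W_{ij'}W_{i'j}$. Summing over $j'$ and then over $i'$ in $J$ gives $W_{ij}\le e^2/N_J$. So row $i$ has entries at most $1/m_i$, where $m_i=\max(1,\lfloor N_J/e^2\rfloor)$. Such a row is a convex combination of rows having $m_i$ entries equal to $1/m_i$.

A zero-one matrix with row sums $m_i$ has permanent at most $\prod_i(m_i!)^{1/m_i}$ (Bregman, 1973). By multilinearity and $m!\le em(m/e)^m$,
$$\operatorname{per}W\le e^{-B}\exp\Big\{\sum_i\frac{1+\log B}{m_i}\Big\}\le\frac{B!}{B^B}\exp(CL^{2d+2}).$$
Consequently,
$$\big|\log(\operatorname{per}M/B!)+BF_a(\nu_y)\big|\le CL^{2d+2}.\tag{9}$$

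*Step 2: the number of cycles.* Draw a permutation $\sigma$ with probability proportional to $\prod_iM_{i\sigma(i)}$. For $i$ in $J$, let $\ell_i$ be the number of indices in $J$ on the cycle through $i$.

Suppose $\ell_i=\ell<N_J$, and let $j$ be one of the $N_J-\ell$ indices in $J$ off that cycle. Exchanging $\sigma(i)$ and $\sigma(j)$ merges two cycles. By (8), it changes the weight by a factor of at most $e^2$. For fixed $i$ and $\ell$, the merged permutation determines $(\sigma,j)$, because $j$ is the $\ell$-th index in $J$ met when moving backwards from $i$. Therefore $(N_J-\ell)\,\mathbb P(\ell_i=\ell)\le e^2$.

The expected number of cycles meeting an occupied cell $J$ is thus
$$\sum_{i\text{ in }J}\mathbb E\frac1{\ell_i}\le1+e^2\sum_{\ell<N_J}\frac{N_J}{\ell(N_J-\ell)}\le CL^2.$$
By Markov's inequality, permutations with at most $CL^{2d+2}$ cycles contribute at least half of $\operatorname{per}M$.

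*Step 3: from cycles to paths.* Write each cycle starting from its largest index, list the cycles in increasing order of these indices, and erase the parentheses. This is the classical bijection from permutations to orderings. For a permutation with $c$ cycles it removes $c$ edges and adds $c-1$, which changes the weight by a factor of at most $e^{CcL^2}$. Hence
$$B!\,\bar M_a(y)\ge\exp(-CL^{2d+4})\operatorname{per}M.$$
Closing each path into a cycle gives $B!\,\bar M_a(y)\le Be^{CL^2}\operatorname{per}M$. Combine these bounds with (9). ∎

**Lemma 6.** *The probability measures on $\Omega_L$ can be partitioned into at most $\exp(CL^{4d+2})$ classes, on each of which $F_a$ and $F_{a'}$ vary by at most $1/B$. Each class is defined by restricting the integrals of finitely many bounded functions to intervals.*

*Proof.* Fix $\nu$ on $\Omega_L$, take $u$ from (5), and put $\bar u=\int u\,d\nu$. Equation (5) gives $|\log(u(x)\bar u)|\le CL^2$ on $\Omega_L$. Integrating the resulting bounds on $u(x)\bar u$ gives $|\log\bar u|\le CL^2$, and hence $|\log u|\le CL^2$ on $\Omega_L$.

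Let $x_J$ be the centre of a cell, and consider the complex polydisc of radius $R=\delta/L$ around it. For $z$ in this polydisc and $y\in\Omega_L$ we have $|\beta_a(z-x_J)\cdot y|\le1$. So $e^{\beta_a(z-x_J)\cdot y}$ has modulus at most $e$ and real part at least $e^{-1}\cos1$. By (5), $\log u$ extends analytically to the polydisc, with modulus at most $CL^2$. Thus $\Gamma_u(\cdot,y)$ is analytic there and bounded by $e^{CL^2}$, uniformly in $\nu$ and $y\in\Omega_L$.

For an integer $D$, consider the local moments
$$\int_J\Big(\frac{x-x_J}R\Big)^{\mathbf j}d\nu(x)\in[-1,1],\qquad J\text{ a cell},\quad\mathbf j\in\{0,\dots,D\}^d.$$
Define the classes by locating each moment in a grid of intervals of length $2^{-D}$.

Let $\nu'$ be in the class of $\nu$. Expand $\Gamma_u(\cdot,y)$ on each cell in powers of $(x-x_J)/R$. By Cauchy's estimates the coefficients are at most $e^{CL^2}$ in modulus. On the cell, each coordinate of $(x-x_J)/R$ is at most $1/2$ in modulus. Therefore
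$$\Big|\int\Gamma_u(x,y)\,d(\nu'-\nu)(x)\Big|\le e^{CL^2}L^{2d}(D+1)^d2^{-D}\le\frac1{2B},$$
provided $D=\lceil C'L^2\rceil$ with $C'$ large enough.

Integrate in $y$ against $\nu+\nu'$. By symmetry of $\Gamma_u$ and (6),
$$F_a(\nu')\ge\iint\Gamma_u\,d\nu'd\nu'\ge F_a(\nu)-1/B.$$
Interchanging $\nu$ and $\nu'$ gives the reverse bound. The same classes serve for $a'$. The logarithm of their number is at most $CL^{2d}D^{d+1}\le CL^{4d+2}$. ∎

*Proof of Lemma 4.* Hölder's inequality gives
$$G_{a'}(A)\le G_a(A)^\alpha\Big\{\int_{\Omega_L^B}(\bar M_{a'}/\bar M_a^\alpha)^{1/(1-\alpha)}dp^{\otimes B}\Big\}^{1-\alpha}.\tag{10}$$
Let $U$ be the set of $y$ for which $\nu_y$ lies in a given class of Lemma 6, and suppose $p^{\otimes B}(U)>0$. Let $\bar\nu$ be the common marginal of $p^{\otimes B}(\cdot\mid U)$. It has a bounded density supported in $\Omega_L$. It belongs to the same class, since it is the conditional mean of $\nu_y$. As in Csiszár (1984), superadditivity of relative entropy gives
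$$B\,\mathrm{KL}(\bar\nu\|p)\le-\log p^{\otimes B}(U).$$

Lemma 2 gives $I_{a'}(\bar\nu)\ge\alpha I_a(\bar\nu)$ for either direction of the change. By (7), this says
$$\alpha F_a(\bar\nu)-F_{a'}(\bar\nu)\le(1-\alpha)\,\mathrm{KL}(\bar\nu\|p).$$
By Lemmas 5 and 6, the integrand in (10) is therefore at most $\exp(CL^{2d+4})/p^{\otimes B}(U)$ on $U$. Sum over the classes and use $2d+4\le4d+2$. ∎

## E. Proof of Theorem 3

It remains to handle observations outside the cube. The Lebesgue density of $G_a$ is $(2\pi)^{-dB/2}(1-a^2)^{-d(B-1)/2}e^{-q_a(y)/2}$, where
$$q_a(y)=\frac1{v(a)}\sum_{i\le B}|y_i|^2+\frac a{1-a^2}\sum_{i<B}|y_{i+1}-y_i|^2+\frac a{1+a}\big(|y_1|^2+|y_B|^2\big).\tag{11}$$
In particular, the covariance matrix of $G_a$ is at most $v(a)$ times the identity. Let $q_a^*(y)$ be the minimum of $q_a$ over all rearrangements of $y$.

**Lemma 7.** *For every $B$ and $y$, $q_{a'}^*(y)\ge\alpha\,q_a^*(y)$.*

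*Proof.* If $a'>a$, then $q_{a'}\ge\alpha q_a$ term by term in (11).

Otherwise $d=1$, and we show that $(1-a)q_a^*(y)$ is nonincreasing in $a$. This is clear for $B=1$. For $B\ge2$ and an arrangement $x$ of $y$, put
$$E=x_1^2+x_B^2,\qquad U=\sum_{1<i<B}x_i^2,\qquad\Delta=\sum_{i<B}(x_{i+1}-x_i)^2.$$
Then $(1-a)q_a(x)=\{(1-a)^2U+(1-a)E+a\Delta\}/(1+a)$. Its derivative in $a$ is
$$\frac{\Delta-2E-(1-a)(3+a)U}{(1+a)^2}.\tag{12}$$

Let $x$ be optimal at some $a\in(0,1)$. By (11), it minimizes $\Delta+(1-a)E$. Consider the gaps between consecutive order statistics. Let $s_{\rm in}$ be the sum of the squared gaps lying between $x_1$ and $x_B$, and $s_{\rm out}$ the sum of the other squared gaps.

The path $x$ crosses each inner gap of positive length at least once, and each outer one at least twice. This fact and a comparison with the sorted arrangement give
$$s_{\rm in}+2s_{\rm out}\le\Delta\le s_{\rm in}+s_{\rm out}+(1-a)U.$$
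Thus $s_{\rm out}\le(1-a)U$. Also $s_{\rm in}\le(x_1-x_B)^2\le2E$. Hence $\Delta\le2E+2(1-a)U$, and (12) is nonpositive.

A minimum of finitely many smooth functions is locally Lipschitz, and almost everywhere its derivative is that of a minimizing function. The claim follows. ∎

*Proof of Theorem 3. Step 1: a truncation level.* Call a point *$L$-large* if it lies outside $\Omega_L$. Put
$$c_0=8v(a'),\qquad L_0^2=c_0\log(2^{d/2+1}wn),\qquad L_j=2^jL_0.$$
The hypothesis on $w$ gives $L_0^{4d+2}=o(n)$. Choose integers $\tau=\tau_n\to\infty$ so slowly that $L_\tau^{4d+2}=o(n)$.

Under $G_{a'}$, any set $S$ of $m$ indices satisfies $\mathbb E\exp\{2\sum_{i\in S}|Y_i|^2/c_0\}\le2^{dm/2}$. Take a union bound over the set of $L_0$-large indices. The probability that their squared norms sum to more than $c_0n$ is at most
$$\sum_{m\ge1}w^m2^{dm/2}\exp\{-(c_0n+mL_0^2)/c_0\}\le e^{-n}.$$

Outside this event, let $m_j$ be the number of $L_j$-large points. Summing a geometric series for each point gives $\sum_{j<\tau}m_jL_j^2\le2c_0n$. So $m_jL_j^2\le2c_0n/\tau$ for some $j<\tau$.

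Up to $G_{a'}$-probability $e^{-n}$, the sample space is therefore covered by $e^{o(n)}$ permutation-invariant events
$$E=\{\text{exactly }m\text{ points are }L\text{-large, and their squared norms sum to at most }c_0n\},$$
where $L=L_j$ for some $j<\tau$ and $mL^2\le2c_0n/\tau$. It suffices to prove $G_{a'}(A\cap E)\le e^{o(n)}G_a(A\cap E)^\alpha$, uniformly over these events.

*Step 2: separating the large points.* For $y\in E$, let $y'\in\Omega_L^{B-m}$ be obtained by deleting the large points. Let $y''$ be obtained from $y$ by replacing all other points by zero. The form (11) involves only neighbouring coordinates, so
$$q_a(y)=q_a(y')+q_a(y'')+O(mL^2+L\sqrt{mn}).$$
The error is $O(n/\sqrt\tau)=o(n)$. The normalizing constants for lengths $B$ and $B-m$ differ by a factor $e^{O(m)}$.

Let $\mathcal Z$ be the set of $m$-tuples of $L$-large points whose squared norms sum to at most $c_0n$. For $z\in\mathcal Z$, put
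$$A_z=\{y'\in\Omega_L^{B-m}:(y',z)\in A\}.$$
This set is permutation-invariant and does not depend on the order of $z$. Let $z^\circ$ be $z$ padded with $B-m$ zeros.

Sum over the positions of the large points and average over their orderings. Both the number of placements and $m!$ are at most $B^m\le e^{mL^2}=e^{o(n)}$. So the sum may be replaced by its largest term:
$$G_a(A\cap E)=e^{o(n)}\int_{\mathcal Z}e^{-q_a^*(z^\circ)/2}\,G_a(A_z)\,dz.\tag{13}$$
The same formula holds for $a'$. If $m=0$ the integral is a single term, and if $m=B$ then $G_a(A_z)$ means $\mathbf 1_A(z)$.

*Step 3: comparison.* Apply Lemmas 4 and 7 in (13) for $a'$. Then use Hölder's inequality and (13) for $a$:
$$G_{a'}(A\cap E)\le e^{o(n)}\int_{\mathcal Z}\big\{e^{-q_a^*(z^\circ)/2}G_a(A_z)\big\}^\alpha dz\le e^{o(n)}\operatorname{vol}(\mathcal Z)^{1-\alpha}G_a(A\cap E)^\alpha.$$
Finally, $\operatorname{vol}(\mathcal Z)\le(4c_0n)^{dm/2}\le e^{CmL^2}=e^{o(n)}$. None of the error bounds depends on $A$ or on $B\le w$. ∎

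## F. Proof of Theorem 2

*(i)* Lemma 1 and the ARL constraint give $\max_BG_a(A_B)\le Cw/\gamma$. Theorem 3 with $n=\log\gamma$ gives $\max_BG_{a'}(A_B)\le\gamma^{-\alpha^\star+o(1)}$. Apply Lemma 1 again.

*(ii)* After rescaling the threshold, we may take $\rho=1$ and $k(x,y)=(r^2/2)e^{-|x-y|^2/r^2}$. Then $\|\phi(x)-\phi(y)\|\le|x-y|$, and so $\int\|\phi\|^2dp\le d$. Since $P_a$ has norm $a$ on mean-zero functions, $\mathbb E\|S_B\|^2\le v(a)Bd$ under $G_a$.

The function $\|S_B\|/\sqrt B$ is 1-Lipschitz in $(Y_1,\dots,Y_B)$. Gaussian concentration gives, for all $r$ and $B$,
$$G_a\big\{\|S_B\|/\sqrt B\ge\sqrt{v(a)}\,(\sqrt d+u)\big\}\le e^{-u^2/2}.\tag{14}$$
The same bound holds for the reference blocks, so we may assume $\eta=o(\sqrt{\log\gamma})$. Choose
$$\sqrt b=\eta+\sqrt{v(a)}\Big(\sqrt d+\sqrt{2\log(2w\gamma)}\Big).$$
Then (1), (14) and Lemma 1 give $\mathbb E_\infty[T_w]\ge\gamma$. Moreover, $b=(2v(a)+o(1))\log\gamma$.

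For the delay, take $B=\lceil\log\gamma\rceil\le w$. Fix $\varepsilon>0$ and $\theta\in\mathbb R^d$ with $|\theta|^2=2v(a)(1+\varepsilon)$. Let $\tilde G$ be $G_{a'}$ with every observation shifted by $\theta$. Under $\tilde G$, the vector $S_B/B$ has total variance at most $v(a')d/B$. A Gaussian integral shows that the squared norm of its mean is
$$r^2(1+4/r^2)^{-d/2}\big(1-e^{-|\theta|^2/(r^2+4)}\big)\longrightarrow|\theta|^2.$$

We may also assume $\sum_{i\le B}|X_i^{(n)}|^2\le2dB$ for each $n$. Then $\Delta_B^{(n)}\le2\sum_i|Y_i|^2+4dB$, so $\Delta_B^{(n)}/B^2\to0$ in probability. Since $b/B\to2v(a)<|\theta|^2$, inequality (1) gives $\tilde G\{Z_B(B)\ge b\}\to1$.

Under $\tilde G$, the log-likelihood ratio $\log(d\tilde G/dG_{a'})$ is $\mathcal N(s/2,s)$, where
$$s=q_{a'}(\theta,\dots,\theta)=B|\theta|^2/v(a')+O(1)$$
by (11). Therefore
$$G_{a'}\{Z_B(B)\ge b\}\ge(1-o(1))\,e^{-s/2-s^{2/3}}=\gamma^{-(1+\varepsilon)\alpha^\star-o(1)}.$$
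Apply Lemma 1 and let $\varepsilon\downarrow0$.

*(iii)* Under $G_a$, $Y_2-Y_1\sim\mathcal N(0,2(1-a))$. Choose $b$ with $G_a(|Y_2-Y_1|\ge b)=1/(4\gamma)$. Then $b^2=(4(1-a)+o(1))\log\gamma$, and the same event has $G_{a'}$-probability $\gamma^{-(1-a)/(1-a')+o(1)}$. Lemma 1 with $w=2$ gives both claims. ∎

## G. Proof of Proposition 1

Exchanging $a$ and $a'$ inverts $\alpha_k$, so assume $a'>a$. Write $\Lambda_a$, $\sigma_a^2$ and $V_a$ for the quantities attached to $P_a$.

On Hermite polynomials of degree $j\ge1$, the operator $P_a$ has eigenvalue $a^j$. So $P_{a'}-P_a$ is strictly positive on nonzero mean-zero functions, and $\sigma_{a'}^2(f)>\sigma_a^2(f)$ whenever $\bar f\ne0$.

For such $f$, let $\psi$ be the unit leading eigenfunction of $e^{\bar f/2}P_ae^{\bar f/2}$, and put $\chi=e^{\bar f/2}\psi$. The equation $e^{\bar f}P_a\chi=e^{\Lambda_a(f)}\chi$ shows that $\chi$ is not constant. Hence
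$$e^{\Lambda_{a'}(f)}\ge\langle\chi,P_{a'}\chi\rangle>\langle\chi,P_a\chi\rangle=e^{\Lambda_a(f)}.$$

Take a maximizing sequence $f_m$ for $V_a$. It is bounded, because $\Lambda_a(f)\le2\sqrt K\|f\|$. Weak convergence in $\mathcal H$ implies bounded pointwise convergence. This gives Hilbert–Schmidt convergence of the operators above, and so convergence of $\Lambda_a$, as well as convergence of $\sigma_a^2$. Pass to a subsequence along which $\|f_m\|$ converges.

- If the limit is positive, a weak limit point $f$ attains $V_a$. Then $V_{a'}\ge2\Lambda_{a'}(f)/\|f\|^2>V_a$.
- If the limit is zero, let $g$ be a weak limit point of $f_m/\|f_m\|$. By (3), $\sigma_a^2(g)=V_a$. Since $\|g\|\le1$, we get $V_{a'}\ge\sigma_{a'}^2(g)>V_a$.

Thus $\alpha_k<1$. The bound $\alpha_k\ge v(a)/v(a')$ follows by applying Theorems 1 and 2(i) to the order-blind version of $T_w$ with $w=\lceil b^2\rceil$.

Finally, rescale the Gaussian kernel as in Appendix F, which leaves $\alpha_k$ unchanged. Unit vectors of $\mathcal H$ are then 1-Lipschitz functions, so Gaussian concentration gives $V_a\le v(a)$. Keeping only the Hermite polynomial $x_1$ in $\sigma_{a'}^2$ gives
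$$V_{a'}\ge v(a')\sup_{\|f\|=1}\Big(\int f(x)x_1\,dp\Big)^2=v(a')\iint k(x,y)x_1y_1\,dp(x)\,dp(y)=v(a')\Big(1+\frac4{r^2}\Big)^{-1-d/2}.$$
This proves the upper bound on $\alpha_k$. ∎
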